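\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\bb}{\mathbf b}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\tf}{tf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]

\title{On vertex and edge deletion for the cp-rank of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
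\noindent
The cp-rank of a graph is the largest cp-rank of a completely positive matrix with that graph. Shaked-Monderer's work on the DJL conjecture for order $6$ uses the inequality $\cpr(G)\le d+\cpr(G-v)$, known for vertices $v$ of degree $d=1,2$. We show that it holds for $d=3,4$ and fails for every $d\ge5$, even for $K_4$-free graphs. For each $d\ge1$ we identify the best constant that can replace $d$ with a factorization number of matrices of order $d+1$. This constant is $d^2/2+O(d)$. Deleting a single edge that lies in $d$ triangles can also lower the cp-rank of a graph by $d^2/2+O(d)$.
\end{abstract}

\section{Introduction}
A matrix of the form $A=BB^T$, with $B$ entrywise nonnegative, is called \emph{completely positive}. Such a representation is a \emph{cp-factorization}, and the least possible number of columns of $B$ is the \emph{cp-rank}, $\cpr(A)$. We write $\cp_n$ for the cone of completely positive matrices of order $n$, and $p_n$ for the largest cp-rank in $\cp_n$. For a graph $G$, $\cpr(G)$ is the largest cp-rank of a completely positive matrix whose nonzero off-diagonal entries correspond to the edges of $G$.

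Drew, Johnson and Loewy \cite{DJL} showed that $p_n\ge\lfloor n^2/4\rfloor$, and conjectured equality for $n\ge4$. This DJL conjecture is true for $n=5$ \cite{LT,SBJS} and false for $n\ge7$ \cite{BSU1,BSU2}. Lavi \cite{Lavi} has recently proved that
\begin{equation}\label{eq:Lavi}
p_n=\frac{n^2}{2}+O(n).
\end{equation}
For $n=6$, Shaked-Monderer \cite{Shaked6} proved the bound $9$ for matrices orthogonal to an exceptional extremal copositive matrix. Her method bounds the cp-rank of such a matrix by the cp-rank of a graph of minimal zeros. Several of these graphs are then treated by the inequality
\begin{equation}\label{eq:degree}
\cpr(G)\le d(v)+\cpr(G-v),
\end{equation}
which holds when the degree $d(v)$ is $1$ or $2$ (\cite[Lemma 3.3]{BS}, \cite[Proposition 2.5]{Shaked6}). Two cases in which the degree may be $3$ get a separate argument. The paper concludes that $p_6$ is attained at a matrix with a zero entry, so that deleting an edge from $K_6$ does not change its cp-rank.

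Here we determine how far such deletion bounds extend. There is some reason to expect (\ref{eq:degree}) for all degrees. The size $\tf(G)$ of a largest triangle free subgraph drops by at most $d(v)$ when a vertex $v$ is deleted, and by at most $1$ when an edge is deleted. It equals $\cpr(G)$ for wheels and for connected outerplanar graphs with $\tf(G)\ge|V(G)|$ \cite{ShakedG}. For complete graphs, where the two parameters can be far apart, (\ref{eq:Lavi}) still gives $p_{d+1}-p_d=O(d)$. We show that in general the drop can be quadratic.

To state the results we need two numbers. Let $q_d$ be the least $q$ such that every matrix in $\cp_{d+1}$ has a cp-factorization $BB^T$ with at most $q$ positive entries in the last row of $B$. Let $r_d$ be the least $r$ such that every matrix in $\cp_{d+2}$ has a cp-factorization in which at most $r$ columns are positive in both of the last two rows.

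\begin{theorem}\label{thm:main}
Let $d\ge1$.
\begin{itemize}
\item[{\rm(a)}] The maximum of $\cpr(G)-\cpr(G-v)$, over all graphs $G$ and vertices $v$ of degree $d$, is $q_d$.
\item[{\rm(b)}] The maximum of $\cpr(G)-\cpr(G-e)$, over all graphs $G$ and edges $e$ lying in exactly $d$ triangles, is $r_d$.
\item[{\rm(c)}] $p_d\le q_d\le p_{d+1}$ and $p_d\le r_d\le p_{d+2}$. In particular, both maxima are $d^2/2+O(d)$.
\end{itemize}
\end{theorem}

We do not evaluate $q_d$ for $d\ge5$, but we do find the exact range of (\ref{eq:degree}), and the exact constant for graphs with no $K_4$.

\begin{theorem}\label{thm:threshold}
\begin{itemize}
\item[{\rm(a)}] Let $d\ge1$. Inequality {\rm(\ref{eq:degree})} holds for all graphs $G$ and all vertices $v$ of degree $d$ if and only if $d\le4$.
\item[{\rm(b)}] Let $d\ge4$. The maximum of $\cpr(G)-\cpr(G-v)$, over all $K_4$-free graphs $G$ and vertices $v$ of degree $d$, is $\lfloor d^2/4\rfloor$.
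\end{itemize}
\end{theorem}

For $d=5$ we obtain an explicit graph on $141$ vertices with $\cpr(G)=206$ and $\cpr(G-v)=200$. We know of no earlier example in which (\ref{eq:degree}) fails at a non-isolated vertex.

A large drop requires one matrix of high cp-rank for $G$, and an upper bound for \emph{every} matrix of the smaller graph. For the former we use zeros of copositive matrices, as Bomze, Schachinger and Ullrich did \cite{BSU1}. The latter is the main difficulty. We build graphs whose cp-rank can be computed exactly by the method of \cite{Shaked6}, and in which every optimal choice leaves a prescribed subgraph unused. The added vertex or edge then puts that subgraph to use. Section 2 collects the known facts we need, and the theorems are proved in Section 3.

\section{Preliminaries}
\subsection{Notation and terminology}
Graphs are finite and simple, with at least one vertex. The vertex and edge sets of $G$ are $V(G)$ and $E(G)$. The graph $F\vee v$ consists of $F$ and a new vertex $v$ adjacent to all of $V(F)$.

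Vectors and symmetric matrices are indexed by vertices, and are padded with zeros when we pass to a larger graph. For an edge $e=ij$ we write $m_e$ for the entry $m_{ij}$ of $M$. The principal submatrix on a set $\alpha$ is $M[\alpha]$, and $M(i)$ is obtained by deleting row and column $i$. The standard basis vectors are $\e_i$, the all ones vector is $\one$, and $E_{ij}=\e_i\e_j^T+\e_j\e_i^T$. Orthogonality of matrices refers to $\langle A,M\rangle=\trace(AM)$.

Let $\sym(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E(G)$. The completely positive matrices in $\sym(G)$ form a closed convex cone $\cp(G)$, which spans $\sym(G)$. A \emph{$G$-vector} is a nonzero nonnegative vector whose support is a clique of $G$.

\subsection{Cp-decompositions and the cp-rank}
A \emph{cp-decomposition} of $A$ is a sum $A=\sum\bb_k\bb_k^T$ with nonzero $\bb_k\ge0$. If $A\in\cp(G)$, then all the $\bb_k$ are $G$-vectors. The cp-rank is subadditive, and $\cpr(WYW^T)\le\cpr(Y)$ when $W\ge0$ and $Y$ is completely positive. The three parts of the next proposition are found in \cite[Chapter 3]{BS}, \cite{ShakedG} and \cite{DJL}, respectively.

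\begin{proposition}\label{pro:cpr}
\begin{itemize}
\item[{\rm(a)}] $p_n=n$ for $n\le4$, and a completely positive matrix of rank at most $2$ has cp-rank at most $2$.
\item[{\rm(b)}] The cp-rank of a graph is at least that of any subgraph. Thus $\cpr(G)$ is the largest cp-rank in $\cp(G)$.
\item[{\rm(c)}] If $G$ is connected and triangle free, then $\cpr(G)\le\max(|V(G)|,|E(G)|)$.
\end{itemize}
\end{proposition}

\subsection{Copositive matrices and their zeros}
A symmetric matrix $M$ is \emph{$G$-copositive} if $\bb^TM\bb\ge0$ for all $G$-vectors $\bb$, and \emph{strictly $G$-copositive} if all these inequalities are strict. A $G$-vector for which equality holds is a \emph{$G$-zero} of $M$. For complete $G$ these are the usual notions, and we omit the prefix. If $A\in\cp(G)$ is orthogonal to a $G$-copositive $M$, then every vector in every cp-decomposition of $A$ is a $G$-zero of $M$. For a positive diagonal matrix $\Delta$, replacing $(A,M)$ by $(\Delta^{-1}A\Delta^{-1},\Delta M\Delta)$ preserves these properties and the cp-rank.

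The following is standard, see \cite[Lemma 2.4]{DDGH}.

\begin{proposition}\label{pro:zero}
If $M$ is $G$-copositive and $\z$ is a $G$-zero of $M$, then $M[\supp\z]$ is positive semidefinite, and $(M\z)_i=0$ for every $i\in\supp\z$.
\end{proposition}

A matrix is \emph{SPN} if it is the sum of a positive semidefinite matrix and a nonnegative matrix. The next proposition combines the results of Diananda \cite{Dia} and Hildebrand \cite{Hil}; the zeros are described in \cite[Section 2.3]{Shaked6}.

\begin{proposition}\label{pro:five}
Copositive matrices of order at most $4$ are SPN. If $M$ generates an extreme ray of the copositive cone of order $5$ and is not SPN, then its indices can be placed on a $5$-cycle so that one of the following holds.
\begin{itemize}
\item[{\rm(a)}] Each edge of the cycle supports one zero, up to scaling, and every zero is a nonnegative combination of the zeros on two adjacent edges.
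\item[{\rm(b)}] Up to scaling there are exactly five zeros, one supported on each set of three consecutive vertices.
\end{itemize}
\end{proposition}

As in \cite{Hil,DDGH}, it is convenient to describe entries by angles. Let
\[I=\left(-\frac{\pi}{3},\frac{2\pi}{3}\right),\]
and note that $x\in I$ implies $-x/2\in I$. If $M$ is $G$-copositive and $\diag(M)=\one$, then $m_e\ge-1$ on every edge, and we define $y=y(M)\in\bar I^{E(G)}$ by
\[\min(m_e,1)=\cos\left(\frac{2\pi}{3}-y_e\right).\]
Such an $M$ has no zero supported on one vertex. An edge $ij$ supports a zero exactly when $m_{ij}=-1$, and then that zero is a multiple of $\e_i+\e_j$. For triangles we have the following familiar facts.

\begin{proposition}\label{pro:triangle}
Let $M$ be a symmetric $3\times3$ matrix with $\diag(M)=\one$.
\begin{itemize}
\item[{\rm(a)}] If $M$ is copositive and equals $-1$ on two edges, then it is at least $1$ on the third, and $y(M)$ has sum $0$.
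\item[{\rm(b)}] If $M$ is copositive and has a positive zero $\z$, then $y(M)$ has sum $0$. Either $\z$ is the only zero up to scaling, or $M$ equals $-1$ on two edges and $\z$ is a nonnegative combination of the zeros on these edges.
\item[{\rm(c)}] Suppose $m_e=\cos\alpha_e$, where $\alpha_e=2\pi/3-y_e$ and the three numbers $y_e\in I$ have sum $0$. Then $M$ is positive semidefinite of rank $2$, with the positive null vector $(\sin\alpha_{23},\sin\alpha_{13},\sin\alpha_{12})^T$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), if $m_{12}=m_{23}=-1$, evaluate the form at $(1,2,1)^T$. In (b), $M$ is the Gram matrix of three unit vectors with a positive linear dependence. Either they span a plane, or two of them are opposite to the third. This gives the two alternatives, and in both the pairwise angles add up to $2\pi$. In (c), the angles $\alpha_e\in(0,\pi)$ add up to $2\pi$, so they are the angles between three unit vectors in a plane. The sine rule gives the dependence between these vectors.
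\end{proof}

\section{Proofs of the main results}
We treat vertices and edges together. For a subgraph $F$ of a graph $C$, let $q(C,F)$ be the least $q$ such that every matrix in $\cp(C)$ has a cp-decomposition in which all but at most $q$ of the vectors are $F$-vectors. Thus
\[q_d=q(K_{d+1},K_d),\qquad r_d=q(K_{d+2},K_{d+2}-e).\]
We first describe this number by duality.

\begin{lemma}\label{lem:dual}
The number $q(C,F)$ is the largest cp-rank of a matrix in $\cp(C)$ that is orthogonal to some $C$-copositive, strictly $F$-copositive matrix.
\end{lemma}

\begin{proof}
Call this largest cp-rank $q^*$. No cp-decomposition of such a matrix contains an $F$-vector, so $q(C,F)\ge q^*$.

Conversely, we must write each $A\in\cp(C)$ as $A_0+A_1$, with $A_0\in\cp(F)$, $A_1\in\cp(C)$ and $\cpr(A_1)\le q^*$. The set of these sums is closed, since $\trace A$ bounds both summands and their factors. So we may assume that $A$ is an interior point of $\cp(C)$ in $\sym(C)$. Among all $A_0\in\cp(F)$ with $A-A_0\in\cp(C)$, choose one of largest trace $\tau$. Then $\tau>0$, and the convex sets $A-\cp(C)$ and $\{X\in\cp(F):\trace X>\tau\}$ are disjoint. Separating them gives a nonzero $M\in\sym(C)$ with
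\[\langle M,A-Y\rangle\le\langle M,X\rangle\quad\text{for all }Y\in\cp(C)\text{ and all }X\in\cp(F)\text{ with }\trace X\ge\tau.\]
Scaling $Y$ shows that $M$ is $C$-copositive. Since $A$ is interior, $\langle M,A\rangle>0$, so the choice $Y=0$ shows that $M$ is strictly $F$-copositive. With $Y=0$ and $X=A_0$ we get $\langle M,A-A_0\rangle\le0$. Hence $A-A_0$ is orthogonal to $M$, and $\cpr(A-A_0)\le q^*$.
\end{proof}

\begin{observation}\label{ob:lower}
For every graph $F$, $q(F\vee v,F)\ge\cpr(F)$. Also, $r_d\ge p_d$.
\end{observation}

\begin{proof}
Take $X\in\cp(F)$ of largest cp-rank, and let $A=LXL^T$, where $L$ appends to a vector $\x$ the coordinate $\one^T\x$. A vector in a cp-decomposition of $A$ lies in the range of $L$, so its last coordinate is positive. There are at least $\cpr(X)$ such vectors. For $r_d$, take $F=K_d$ and append the coordinate $\one^T\x$ twice.
\end{proof}

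The next lemma gives the upper bounds in Theorem \ref{thm:threshold}.

\begin{lemma}\label{lem:small}
If $F$ is triangle free, or $F=K_d$ with $d\le4$, then $q(F\vee v,F)=\cpr(F)$.
\end{lemma}

\begin{proof}
Let $C=F\vee v$, and let $A\in\cp(C)$ be orthogonal to a $C$-copositive, strictly $F$-copositive $M$. By Lemma \ref{lem:dual} and Observation \ref{ob:lower}, it suffices to show that $\cpr(A)\le\cpr(F)$.

Fix a cp-decomposition of $A$. Each of its vectors $\bb$ has $b_v>0$, and therefore $(M\bb)_v=0$ (compare \cite[Theorem 2.1]{SBBJS}). Let $X=A(v)$. If $X=0$ then $\cpr(A)\le1$, so assume that $X\ne0$. For some $\bb$, the vector $\bb-b_v\e_v$ is then an $F$-vector. The form of $M$ has the value $b_v^2m_{vv}$ there, so $m_{vv}>0$. Let
\[\ell(\x)=-\frac{1}{m_{vv}}\sum_{i\in V(F)}m_{vi}x_i,\]
and let $L$ append to $\x$ the $v$-coordinate $\ell(\x)$. Every $\bb$ is in the range of $L$, so $A=LXL^T$.

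Call $Q\subseteq V(F)$ a \emph{block} if it is maximal among the sets for which $X[Q]$ is entrywise positive. We claim that $\cpr(A)\le\cpr(X)$ if every block $Q$ satisfies:
\begin{itemize}
\item[(i)] $M[Q\cup\{v\}]$ is positive semidefinite;
\item[(ii)] some vector $\bb$ of the decomposition has $\supp\bb\subseteq Q\cup\{v\}$.
\end{itemize}
Take a cp-decomposition $X=\sum\x_k\x_k^T$ with $\cpr(X)$ terms. Then $A=\sum(L\x_k)(L\x_k)^T$, and we only need to check that $\ell(\x_k)\ge0$. Each $\supp\x_k$ lies in a block. By (i) the numbers $(L\x_k)^TM(L\x_k)$ are nonnegative, and their sum is $\langle A,M\rangle=0$. So if $\supp\x_k\subseteq Q$ and $\bb$ is as in (ii), both $L\x_k$ and $\bb$ are null vectors of $M[Q\cup\{v\}]$. If $\ell(\x_k)<0$, then $b_vL\x_k-\ell(\x_k)\bb$ is an $F$-zero of $M$, which is impossible. This proves the claim.

If $|Q|\le2$, some $\bb$ is positive on $Q$, and by maximality $\supp\bb=Q\cup\{v\}$. So (ii) holds, and (i) follows from Proposition \ref{pro:zero}. This settles the triangle free case.

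Now let $F=K_d$ with $d\le4$, so that $M$ is copositive. A block with $|Q|\ge3$ also satisfies (ii). This is clear if $Q=V(F)$. Otherwise $Q$ omits just one index $j$, some $i\in Q$ has $x_{ij}=0$, and any $\bb$ with $b_i>0$ will do. If $M=P+N$, with $P$ positive semidefinite and $N\ge0$, then $\langle A,N\rangle=0$. As $A[Q\cup\{v\}]$ is positive, $N[Q\cup\{v\}]=0$. Thus (i) holds, and the claim applies.

If $M$ is not SPN, then $d=4$. Writing $M$ as a sum of extremal copositive matrices, we see that $A$ is orthogonal to one of the matrices in Proposition \ref{pro:five}. Each $\bb$ is a zero of that matrix, with $b_v>0$. In case (b) there are only three such zeros, up to scaling. In case (a), each $\bb$ is a nonnegative combination of the zeros on the four edges that are not opposite to $v$. Hence $A=WYW^T$ with $W\ge0$ and $Y\in\cp_4$. In both cases $\cpr(A)\le4$.
\end{proof}

We turn to the constructions. Let $c(H)$ be the largest cp-rank of a matrix in $\cp(H)$ that is orthogonal to some $H$-copositive matrix with diagonal $\one$. Let $H^\square$ be obtained by attaching a $4$-cycle at each vertex of $H$, using three new vertices each time.

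\begin{lemma}\label{lem:squares}
$\cpr(H^\square)\le c(H)+4|V(H)|$.
\end{lemma}

\begin{proof}
A matrix in $\cp(H^\square)$ is the sum of a matrix $A\in\cp(H)$ and one completely positive matrix on each attached cycle. Apply Lemma \ref{lem:dual} to $H$ and its edgeless spanning subgraph. It shows that $A$ is the sum of a nonnegative diagonal matrix and a matrix of cp-rank at most $c(H)$. Add each entry of the diagonal summand to the matrix on the cycle at that vertex. The resulting matrices on the cycles have cp-rank at most $p_4=4$.
\end{proof}

Let $D$ be an induced subgraph of $R$. A vertex, edge or triangle of $R$ is \emph{new} if it is not in $D$, and $t(R)$ is the number of new triangles. We call $R$ a \emph{network over $D$} if:
\begin{itemize}
\item[(N1)] $R$ is $K_4$-free, and the neighbors in $D$ of each new vertex are pairwise adjacent.
\item[(N2)] Each new vertex and each new edge lies in a new triangle, and each edge of a new triangle lies in at least two new triangles.
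\item[(N3)] For any real numbers $\beta_T$, every real function on $E(D)$ extends to a function $y$ on $E(R)$ with $\sum_{e\in E(T)}y_e=\beta_T$ for all new triangles $T$.
\end{itemize}
By (N1) and (N2), every clique containing a new vertex lies in a new triangle. A function on $E(R)$ is \emph{balanced} if its sum on every new triangle is $0$.

The proof of part (a) below uses the passage to a graph of minimal zeros from \cite[Section 3]{Shaked6}. The computation in part (b) also appears in \cite[Lemma 4.1]{Lavi}.

\begin{lemma}\label{lem:count}
Let $R$ be a network over $D$, and let $M$ be symmetric with $\diag(M)=\one$.
\begin{itemize}
\item[{\rm(a)}] Suppose $M$ is $R$-copositive, and $A$ has a cp-decomposition into $R$-zeros of $M$ whose supports are contained in new triangles. Then $\cpr(A)\le t(R)$, with strict inequality unless $y(M)$ is balanced.
\item[{\rm(b)}] Suppose $m_e=\cos(2\pi/3-y_e)$, where $y\in I^{E(R)}$ is balanced. Then for each new triangle $T$ the matrix $M[T]$ is positive semidefinite. It has a unique zero $\z_T$ up to scaling, and $\supp\z_T=T$. The entries of $\sum_T\lambda_T\z_T\z_T^T$ on the new edges determine the coefficients $\lambda_T$.
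\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Z$ be the set of edges $e$ of new triangles with $m_e=-1$. By Proposition \ref{pro:triangle}(a), no triangle has three edges in $Z$. For $k=1,2$, let $t_k$ be the number of new triangles with exactly $k$ edges in $Z$. Let $t_0$ be the number of new triangles that have no edge in $Z$ and are supports of zeros. Then $t_0+t_1+t_2\le t(R)$.

Define a graph $\Gamma$ on the vertex set $Z$ by joining two members of $Z$ when they lie in a common new triangle. It has $t_2$ edges. It is triangle free, since three pairwise adjacent members of $Z$ would form either a triangle of $R$, or a star spanning a $K_4$ in $R$. Let $W$ have the columns $\e_i+\e_j$, $ij\in Z$. By Proposition \ref{pro:triangle}(b),
\[A=A'+WYW^T,\qquad \cpr(A')\le t_0,\quad Y\in\cp(\Gamma).\]
If $s$ components of $\Gamma$ are trees, isolated vertices included, then $\cpr(Y)\le t_2+s$ by Proposition \ref{pro:cpr}.

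Consider a tree component with $k$ vertices. By (N2), these $k$ members of $Z$ have at least $2k$ incidences with new triangles. Exactly $2(k-1)$ of these are with triangles counted by $t_2$, so at least two are with triangles counted by $t_1$. Thus $t_1\ge2s$, and
\[\cpr(A)\le t_0+t_2+\frac{t_1}{2}\le t(R).\]
If $\cpr(A)=t(R)$, then $t_0+t_2=t(R)$, and $y(M)$ is balanced by Proposition \ref{pro:triangle}(a),(b).

(b) Take $\z_T$ from Proposition \ref{pro:triangle}(c). On an edge $e$ of $T$, the entry of $\z_T\z_T^T$ is $\kappa_T/\sin\alpha_e$, where $\kappa_T=\prod_{f\in E(T)}\sin\alpha_f>0$. So the given entries determine $\sum_{T:\,e\in E(T)}\lambda_T\kappa_T$ for every new edge $e$. By (N3), the incidence vectors of the new triangles, restricted to the new edges, are linearly independent.
\end{proof}

Networks can impose linear inequalities on the angles of $D$.

\begin{lemma}\label{lem:forms}
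Let $D$ be a $K_4$-free graph with at least one edge. For a dense set of linear forms $\Lambda$ on $\R^{E(D)}$, there are a network $R$ over $D$ and an edge $g$ of $R$ such that:
\begin{itemize}
\item[{\rm(a)}] every balanced $y$ satisfies $y_g=\Lambda(y|_D)$;
\item[{\rm(b)}] every $x\in I^{E(D)}$ with $\Lambda(x)\in I$ extends to a balanced function with values in $I$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Bipyramids.} Let $u,w_1,u'$ be an induced path in a graph. To \emph{add a bipyramid} on it, add vertices $w_2,\dots,w_5$ and the edges of the cycle $w_1w_2\cdots w_5$, and join $w_2,\dots,w_5$ to both $u$ and $u'$. This creates ten triangles and no $K_4$. Each of the fifteen edges of the bipyramid lies in two of these triangles.

Denote the values on $uw_k$, $u'w_k$ and $w_kw_{k+1}$ by $s_k$, $s'_k$ and $c_k$, with indices modulo $5$. The triangle equations are
\[s_k+s_{k+1}+c_k=\beta_k,\qquad s'_k+s'_{k+1}+c_k=\beta'_k .\]
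Subtract one from the other. Since $5$ is odd, the five resulting equations have a unique solution for the differences $s'_k-s_k$. The $s_k$ can then be chosen freely, and they determine the $c_k$. So for given $s_1,s'_1$ the system is solvable if and only if $s'_1=s_1+\gamma$, where $\gamma$ is a linear function of the right hand sides. If the right hand sides vanish and $s_1=s_1'=x\in I$, a solution with values in $I$ is
\[s_k=s'_k=-x/2\quad(k\ge2),\qquad c_1=c_5=-x/2,\qquad c_2=c_3=c_4=x.\]

\textbf{Links.} Given two distinct edges, write them as $e=u_0u_1$ and $f=u_4u_5$ with $u_1\ne u_4$. To \emph{link} them, add a path $u_1u_2u_3u_4$ through two new vertices. This creates no triangle. Then add a bipyramid on each of the four induced paths $u_{k-1},u_k,u_{k+1}$. For given $y_e,y_f$, the equations of the link are solvable if and only if $y_f-y_e$ equals a certain linear function of their right hand sides. If these vanish and $y_e=y_f\in I$, there is a solution with values in $I$.

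\textbf{Two operations.} We enlarge a network over $D$ in one of two ways.
\begin{itemize}
\item[(S)] Given edges $e_1,e_2$, possibly equal, add a disjoint triangle with edges $f_1,f_2,f_3$ and a further disjoint edge $g$. Link $e_1$ to $f_1$, $e_2$ to $f_2$, and $f_3$ to $g$.
\item[(H)] Given an edge $e$, add a disjoint triangle with edges $f_1,f_2,g$. Link $e$ to $f_1$, and $f_2$ to $g$.
\end{itemize}
The result is again a network over $D$. Indeed, no edge is added between two vertices of the previous network. Each path on which a bipyramid is added has an end outside $D$, which gives (N1). Every added vertex, every added edge and every edge of an added triangle lies in a bipyramid, which gives (N2). For (N3), first solve the equations of the previous network. In (S) the added equations then determine, in turn, the values on $f_1,f_2,f_3,g$. In (H) they prescribe $y_{f_1}$, $y_g+y_{f_2}$ and $y_g-y_{f_2}$. So they are solvable in both cases.

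A balanced function satisfies $y_g=-y_{e_1}-y_{e_2}$ in (S), and $y_g=-y_e/2$ in (H). A balanced $I$-valued function on the previous network extends to a balanced $I$-valued function whenever this value of $y_g$ is in $I$.

\textbf{The forms.} Start with the network $D$ itself. Applying (H) to each of two edges, and (S) to the results, produces the mean of their values. Both (H) and the mean keep values in $I$. So we get networks satisfying (a) and (b) for all convex combinations $\Lambda_0$, with dyadic rational coefficients, of the forms $x_e$ and $-x_e/2$, $e\in E(D)$. These $\Lambda_0$ are dense in a neighborhood of $0$. Applying (S) with $e_1=e_2$ a further $k$ times gives $\Lambda=(-2)^k\Lambda_0$. If $\Lambda(x)\in I$, then all the intermediate values $(-1/2)^j\Lambda(x)$ are in $I$, so (b) still holds. The forms $(-2)^k\Lambda_0$ are dense.
\end{proof}

We use these inequalities to bound one entry of a copositive matrix from below, while allowing that entry to take part in no zero.

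\begin{lemma}\label{lem:floor}
Let $D$ be the graph on $\{a,b,i,j\}$ with all edges except $ij$, and let $-1<\mu<\mu'<1$. There are $y^*\in I^{E(D)}$ and networks $R_1,\dots,R_s$ over $D$ with the following properties. Here $M$ denotes a symmetric matrix on $\{a,b,i,j\}$ with $\diag(M)=\one$.
\begin{itemize}
\item[{\rm(a)}] $y^*$ extends to a balanced $I$-valued function on each $R_k$.
\item[{\rm(b)}] If $m_e=\cos(2\pi/3-y^*_e)$ on $E(D)$ and $m_{ij}\ge\mu'$, then $M$ is copositive. Up to scaling it has exactly two zeros, with supports $\{a,b,i\}$ and $\{a,b,j\}$.
\item[{\rm(c)}] If $M$ is copositive and $y(M)|_D$ extends to a balanced $\bar I$-valued function on each $R_k$, then $m_{ij}>\mu$, and every completely positive matrix orthogonal to $M$ has cp-rank at most $2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\varphi_0\in(0,\pi)$ with $\mu<\cos\varphi_0<\mu'$. For $-\varphi_0/2\le\varphi\le\varphi_0$, define $y^\varphi\in I^{E(D)}$ by
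\[y^\varphi_{ai}=y^\varphi_{bj}=\frac{2\varphi}{3},\qquad y^\varphi_{ab}=y^\varphi_{aj}=y^\varphi_{bi}=-\frac{\varphi}{3}.\]
Put $y^*=y^{\varphi_0}$. The points $y^\varphi$ form the segment $\Sigma$ from $-y^*/2$ to $y^*$. Let $P_\varphi$ be the Gram matrix of four unit vectors in the plane, indexed by $a,b,i,j$, with polar angles
\[\frac{2\pi}{3}-\frac{\varphi}{6},\qquad -\frac{2\pi}{3}+\frac{\varphi}{6},\qquad \frac{\varphi}{2},\qquad -\frac{\varphi}{2}.\]
Its entries on $E(D)$ are $\cos(2\pi/3-y^\varphi_e)$, and its $ij$ entry is $\cos\varphi$. By Proposition \ref{pro:triangle}(c), $P_\varphi$ has zeros $\z$ and $\z'$ with supports $\{a,b,i\}$ and $\{a,b,j\}$. They span its nullspace, so all its zeros are nonnegative combinations of them. In particular, $P_\varphi(a)$ and $P_\varphi(b)$ are strictly copositive. The matrix in (b) is $P_{\varphi_0}$ plus a positive multiple of $E_{ij}$, which proves (b). (Compare \cite[Lemma 3.3]{Lavi}.)

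Next we show that there is an open set $U\supseteq\Sigma$ such that the conclusion of (c) holds for every copositive $M$ with $y(M)|_D\in U$. Otherwise there are counterexamples $M_n$ with $y(M_n)|_D\to y^\varphi$ for some $\varphi$. Their entries on $E(D)$ converge to those of $P_\varphi$. From $(\z+\z')^TM_n(\z+\z')\ge0$ we get
\[\liminf_n\,(M_n)_{ij}\ge\cos\varphi\ge\cos\varphi_0>\mu.\]
Hence $M_n\ge P_\varphi-\varepsilon_n\one\one^T$ entrywise, with $\varepsilon_n\to0$. For large $n$, therefore, $(M_n)_{ij}>\mu$, $|(M_n)_{ab}|<1$, and both $M_n(a)$ and $M_n(b)$ are strictly copositive. Every zero of $M_n$ is then positive at $a$ and $b$, and so is orthogonal to rows $a$ and $b$ of $M_n$. These rows are linearly independent. Thus a completely positive matrix orthogonal to $M_n$ has rank at most $2$, and hence cp-rank at most $2$. This contradicts the choice of $M_n$.

Finally, for each $x\notin\Sigma$ there is a linear form $\Lambda$ with
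\[\Lambda(y^*)\in I,\qquad\Lambda(x)\notin\bar I.\]
This is clear if $x$ is not a multiple of $y^*$. If $x=\tau y^*$ with $\tau>1$ or $\tau<-1/2$, take $\Lambda(y^*)$ slightly below $2\pi/3$. Both conditions are open in $(\Lambda,x)$. So $\Lambda$ can be taken from the dense set in Lemma \ref{lem:forms}, and finitely many such forms serve all $x$ in the compact set $\bar I^{E(D)}\setminus U$. Let $R_1,\dots,R_s$ be their networks. Lemma \ref{lem:forms}(b) gives (a). Under the hypothesis of (c), Lemma \ref{lem:forms}(a) gives $y(M)|_D\in U$, and (c) follows.
\end{proof}

We can now prove a general deletion theorem. Call $H$ a \emph{host} for the pair $F\subseteq C$ if $H\cap C=F$, and every clique of $H\cup C$ is a clique of $H$ or of $C$.

\begin{theorem}\label{thm:host}
Let $F$ be a subgraph of $C$. Every host $H$ satisfies
\[\cpr(H\cup C)\le\cpr(H)+q(C,F),\]
and equality holds for some host.
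\end{theorem}

\begin{proof}
A matrix in $\cp(H\cup C)$ is the sum of matrices in $\cp(H)$ and $\cp(C)$. The second summand has a cp-decomposition in which all but at most $q(C,F)$ terms lie in $\cp(F)\subseteq\cp(H)$. This gives the inequality.

For equality, use Lemma \ref{lem:dual} to choose $A^*\in\cp(C)$ of cp-rank $q(C,F)$, orthogonal to a $C$-copositive, strictly $F$-copositive matrix $M^*$. Scale so that $m^*_{ii}=1$ for $i\in V(F)$.

\medskip
\noindent\textbf{Choice of the bounds.} Let $\widehat M$ be obtained from $M^*[V(F)]$ by lowering all entries greater than $1$ to $1$, a device that goes back to \cite{HP}. Then $\widehat M$ is strictly $F$-copositive. To see this, minimize $\x^T\widehat M\x$ on the standard simplex of a clique, and take a minimizer of smallest support. If $\widehat m_{ij}=1$ for distinct $i,j\in\supp\x$, the form is affine in the direction $\e_i-\e_j$, so there is a minimizer with smaller support. Hence no entry on $\supp\x$ was lowered, and $\x^T\widehat M\x=\x^TM^*\x>0$.

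For $e\in E(F)$ put $\mu_e=\widehat m_e-2\varepsilon$ and $\mu'_e=\widehat m_e-\varepsilon$. For small $\varepsilon>0$ we have $-1<\mu_e<\mu'_e<1$ and $\mu'_e<m_e^*$, and
\begin{equation}\label{eq:strict}
\diag(M)=\one\ \text{ and }\ m_e>\mu_e\text{ on }E(F)\quad\Longrightarrow\quad M\text{ is strictly $F$-copositive}.
\end{equation}

\noindent\textbf{The host.} For each edge $e=ij$ of $F$ add two vertices $a_e,b_e$, adjacent to each other and to $i$ and $j$. Let $Q_e=\{a_e,b_e,i,j\}$. Call the resulting graph $H_1$, and let $h=\cpr(H_1)$. For each $e$, apply Lemma \ref{lem:floor} to $Q_e$ with the bounds $\mu_e,\mu'_e$, and attach $h$ copies of each of the networks it provides. Call the resulting graph $H_2$, and let $H=H_2^\square$. All the added vertices are distinct and lie outside $V(C)$.

By (N1), no new vertex of a network on $Q_e$ is adjacent to both ends of $e$. So a clique of $H_2\cup C$ that contains a new vertex of a network lies in a new triangle of that network. Any other clique containing $a_e$ or $b_e$ lies in $Q_e$, and the remaining cliques are cliques of $C$. It follows that $H$ is a host. Let $t$ be the sum of $t(R)$ over all the attached copies $R$, and put
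\[\nu=t+2|E(F)|+4|V(H_2)|.\]

\noindent\textbf{The upper bound for $H$.} Let $A\in\cp(H_2)$ be orthogonal to an $H_2$-copositive $M$ with $\diag(M)=\one$. Group the terms of a cp-decomposition as
\[A=A_1+\sum_RA_R,\]
where $A_R$ collects the vectors that are positive at some new vertex of the copy $R$, and $A_1\in\cp(H_1)$. By Lemma \ref{lem:count}(a), $\cpr(A_R)\le t(R)$.

Suppose first that for one of the networks, $y(M)$ is balanced on none of its $h$ copies. Then the last inequality is strict for these copies, and
\[\cpr(A)\le\cpr(H_1)+t-h=t.\]
Otherwise, Lemma \ref{lem:floor}(c) applies to every $M[Q_e]$. By (\ref{eq:strict}), $M$ has no $F$-zeros, so each vector in the decomposition of $A_1$ is supported in some $Q_e$. Using Lemma \ref{lem:floor}(c) again, $\cpr(A_1)\le2|E(F)|$. The two cases give $c(H_2)\le t+2|E(F)|$, and by Lemma \ref{lem:squares},
\begin{equation}\label{eq:upper}
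\cpr(H)\le\nu.
\end{equation}

\noindent\textbf{The lower bound for $G=H\cup C$.} Extend $M^*$ to a matrix $M$ on $V(G)$ as follows. The added diagonal entries are $1$. On each $Q_e$ use the matrix of Lemma \ref{lem:floor}(b), with $m_e=m^*_e$. On each network use the entries $\cos(2\pi/3-y_f)$, where $y$ is given by Lemma \ref{lem:floor}(a). On the edges of the attached $4$-cycles use $-1$.

By the description of the cliques and Lemma \ref{lem:count}(b), $M$ is $G$-copositive. Besides the $C$-zeros of $M^*$, it has exactly $\nu$ further $G$-zeros $\z_1,\dots,\z_\nu$, up to scaling. There is one on each edge of an attached cycle, one on each new triangle of a network, and two in each $Q_e$. The matrix
\[A=A^*+\sum_{k=1}^{\nu}\z_k\z_k^T\in\cp(G)\]
is orthogonal to $M$. Any cp-decomposition of $A$ can therefore be grouped as $A'+\sum\lambda_k\z_k\z_k^T$, where $A'$ collects the $C$-vectors. The entries on the attached cycles give $\lambda_k=1$ for the zeros on those cycles. By Lemma \ref{lem:count}(b), the entries on the new edges of a network give $\lambda_k=1$ for the zeros on its new triangles. For $e=ij$, the entries $a_ei$ and $a_ej$ then give $\lambda_k=1$ for the two zeros in $Q_e$. Hence $A'=A^*$, and the decomposition has at least $\nu+\cpr(A^*)$ terms. Together with (\ref{eq:upper}), this shows that $\cpr(G)\ge\cpr(H)+q(C,F)$.
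\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $v$ have degree $d$ in $G$, and take a cp-decomposition of $A\in\cp(G)$. The terms whose vectors are positive at $v$ add up to a completely positive matrix on $v$ and its $d$ neighbors. Decompose this matrix anew, with at most $q_d$ vectors positive at $v$. We get a cp-decomposition of $A$ in which all the other vectors are $(G-v)$-vectors. So $\cpr(G)\le q_d+\cpr(G-v)$. If an edge $e$ lies in $d$ triangles, the vectors positive at both its ends are supported in a fixed set of $d+2$ vertices. The same argument then gives $\cpr(G)\le r_d+\cpr(G-e)$.

For equality in (a), apply Theorem \ref{thm:host} to $F=K_d$ and $C=F\vee v$. In $G=H\cup C$ the vertex $v$ has degree $d$, and $G-v=H$. For (b), take $C=K_{d+2}$ and $F=C-e$. Then $G-e=H$, and the triangles of $G$ containing $e$ are the $d$ triangles of $C$ containing it.

In (c), the upper bounds are immediate from the definitions, and the lower bounds are Observation \ref{ob:lower}. The asymptotic formula follows from (\ref{eq:Lavi}).
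\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We begin with (b). If $G$ is $K_4$-free, the neighbors of $v$ induce a triangle free graph $F$, and $G-v$ is a host for $F\subseteq F\vee v$. By Theorem \ref{thm:host} and Lemma \ref{lem:small}, $\cpr(G)-\cpr(G-v)\le\cpr(F)$. The graph $F$ is contained in a connected triangle free graph on the same $d\ge4$ vertices. Proposition \ref{pro:cpr} and Mantel's theorem therefore give $\cpr(F)\le\delta$, where $\delta=\lfloor d^2/4\rfloor$.

To attain this bound, let $D$ be the complete bipartite graph with $d$ vertices and $\delta$ edges. For each edge $uw$ of $D$, add a new vertex $u'$ adjacent to $w$, and add a bipyramid on $u,w,u'$. By the first step in the proof of Lemma \ref{lem:forms}, the result is a network $R$ over $D$. It has $d+5\delta$ vertices, $t(R)=10\delta$, and each of its cliques lies in a new triangle. By Lemmas \ref{lem:squares} and \ref{lem:count}(a),
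\[\cpr(R^\square)\le10\delta+4(d+5\delta)=4d+30\delta.\]
Let $G$ be $R^\square$ with a new vertex $v$ joined to $V(D)$. Then $G$ is $K_4$-free. Let $M$ have diagonal $\one$, entries $-1$ on the attached $4$-cycles, and entries $-1/2$ on all other edges. It is $G$-copositive. Up to scaling, its $G$-zeros are the indicator vectors of the edges of the attached cycles and of the $11\delta$ triangles of $G$. Their outer products are linearly independent: the entries on the attached cycles, then on the new edges of $R$, and then on $E(D)$, determine all the coefficients of a linear combination. So every cp-decomposition of their sum uses all of these zeros, and
\[\cpr(G)\ge4d+31\delta.\]
Since the drop is at most $\delta$, both displayed inequalities are equalities. This proves (b). For $d=5$, the graph $G$ has $4\cdot35+1=141$ vertices, and the two cp-ranks are $200$ and $206$.

For (a), Lemma \ref{lem:small} gives $q_d=p_d=d$ when $1\le d\le4$, so (\ref{eq:degree}) holds by Theorem \ref{thm:main}(a). For $d\ge5$ it fails by (b), since $\lfloor d^2/4\rfloor>d$.
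\end{proof}

We end by returning to order $6$. By \cite[Corollary 3.2]{Shaked6}, $p_6=\cpr(K_6-e)$, and \cite[Theorem 5.3]{SBBJS} bounds this number by $2p_5=12$. The graph $K_6-e$ has a vertex of degree $4$, so Theorem \ref{thm:threshold}(a) and $p_5=6$ give the following.

\begin{corollary}
$p_6\le10$, and every matrix in $\cp_6$ with two zero off-diagonal entries in one row has cp-rank at most $9$.
\end{corollary}

\end{document}
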